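# Learning Sequence Taggers over Continuous Sequences Without Rank Assumptions: A Trichotomy for Hidden Markov Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which feature maps make finite-state taggers over continuous inputs learnable when nothing is assumed about the rank, conditioning or memory of the tagger. Inputs come from a fixed ergodic hidden Markov source whose states give the bounded feature vector a common support. Transitions are affine in the features, and the goal is per-tag error within $\epsilon$ of optimal on sequences of length $T$. Probabilistic taggers with any number of states are learnable in time $T^{O(\log(1/\epsilon))}$ unless a nonconstant affine function of the features takes only the values 0 and 1. Taggers with signed weights are learnable in the same time unless the features lie on a convex quadric. In the excluded cases, taggers with $O(T)$ states have statistical query complexity $2^{\Omega(T)}$ and $2^{\Omega(\sqrt T)}$ respectively. In the same model, the exponent $\log(1/\epsilon)$ is optimal up to a constant factor.

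## 1 Introduction

A sequence tagger reads an input sequence and assigns a discrete label to each position. Latent states allow a label to depend on inputs seen arbitrarily long ago, and they also make learning difficult. Over a discrete alphabet, small automata compute parities, which defeat statistical query algorithms [9], and learning general automata is cryptographically hard [10]. Spectral methods avoid these obstacles by assuming that a matrix of short-range statistics has rank equal to the number of states [7, 2].

Recasens and Quattoni [15] extended spectral learning to taggers over continuous inputs. Their transition matrices are linear combinations of elementary operators, weighted by features of the current input. In their experiments, features given by a soft partition of the input space performed better than a hard quantization.

Their analysis, however, requires the matrix $H_2$ of correlations between consecutive input features to have rank equal to the number of states. It therefore does not cover memory that is invisible in the inputs. In their own motivating example, where transitions are mixtures, the inputs are independent and $H_2$ has rank one however many states the tagger has. This leaves open whether such taggers can be learned, and whether continuous features change the difficulty of learning at all.

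In this paper we answer both questions for inputs generated by a fixed ergodic hidden Markov source whose states give the features a common support. The answer depends only on that support. If it is connected, every probabilistic tagger can be learned to any fixed accuracy in polynomial time, although the corresponding problem for a hard partition is exponentially hard for statistical queries. Spectral methods work with the larger class of taggers with signed weights. For this class the obstruction is a convex quadric containing the features. Features on a circle or a parabola therefore separate the two classes.

The proof rests on a duality. If the features lie on no convex quadric, a tagger's marginals remain bounded in mean square after Gaussian noise of fixed variance is added to all its inputs. This forces the marginals to be close to polynomials of low degree. If the features do lie on a convex quadric, its equation yields nearly orthogonal transition matrices, which behave like parities.

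Our contributions, for such sources and bounded features, are: (1) a learning algorithm with no assumption on rank, conditioning or number of states, together with statistical query lower bounds for every support that it excludes; (2) an extension to tags that depend arbitrarily on the hidden path of the source, when the source is known and its emission laws have finite $\chi^2$ divergences; (3) the exact exponential rate of polynomial approximation for signed taggers with independent inputs; and (4) an analysis of the Euclidean soft partitions used in [15].

## 2 Models for Tagging Continuous Sequences

### 2.1 Preliminary: Signed and Probabilistic Taggers

Let $\mathcal X$ be an input domain, $\Sigma$ a finite set of at least two tags, and $\Phi:\mathcal X\to\mathbb R^k$ a bounded measurable feature map. For an input sequence $x$ we write $v_t=\Phi(x_t)$. Let $S$ be the compact support of the feature vectors, as specified in Section 2.2.

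Following [15], a tagger with $m$ states consists of vectors $\alpha_1,\alpha_\infty\in\mathbb R^m$ and operators $O_l^\sigma\in\mathbb R^{m\times m}$. It computes

$$f_A(v,y)=\alpha_1^\top A(v_1,y_1)\cdots A(v_T,y_T)\,\alpha_\infty,\qquad A(v_t,\sigma)=O_0^\sigma+\sum_{l=1}^k v_t(l)\,O_l^\sigma .$$

The operator $O_0^\sigma$ corresponds to a constant feature. We keep the law of the inputs separate, so $f_A$ represents $\mathbb P[y\mid x]$. We consider two classes.

- A *signed tagger* has arbitrary real parameters such that $f_A(v,\cdot)$ is a probability distribution for every $T$ and every $v\in S^T$.
- A *probabilistic tagger* has a probability vector $\alpha_1$ and $\alpha_\infty=\mathbf 1$. At every point of $S$, its matrices $A(\cdot,\sigma)$ are nonnegative and their sum over $\sigma$ is row-stochastic.

The mixture models of [15] are probabilistic, and every probabilistic tagger is a signed tagger.

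The *marginals* of a tagger are $g_{t,\sigma}(v)=\sum_{y:y_t=\sigma}f_A(v,y)$. They take values in $[0,1]$ on $S^T$. They are also *multi-affine*, meaning that they are polynomials on $(\mathbb R^k)^T$ that are affine in each $v_t$ separately.

### 2.2 Sources and the Learning Problem

An *ergodic source* consists of an irreducible aperiodic Markov chain $h_1,h_2,\dots$ on $\{1,\dots,r\}$, with transition matrix $Q$ and any initial law, together with emission laws $\mu_1,\dots,\mu_r$ on $\mathcal X$. Given $h$, the inputs $x_t\sim\mu_{h_t}$ are independent. We also write $\mu_i$ for the law of the feature vector in state $i$, and $\bar v_i$, $K_i$ for its mean and covariance.

We assume that these $r$ feature laws have the same support $S$, containing at least two points. Equality of supports holds, for example, for nondegenerate Gaussian emissions. After discarding redundant features and rescaling, $S$ lies in the unit ball and affinely spans $\mathbb R^k$.

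The learner receives independent pairs $(x,y)$ of length $T\ge2$ and returns a rule $\hat y(x)$, which need not be an automaton. Its risk is $\frac1T\sum_t\mathbb P[\hat y_t(x)\ne y_t]$. The risk is minimized by the max-marginal rule $\arg\max_\sigma g_{t,\sigma}$, which is the decoder used in [15]. *Learning to accuracy $\epsilon$* means coming within $\epsilon$ of this minimum with probability at least $2/3$.

A statistical query (SQ) of tolerance $\theta$ returns the expectation of a function of $(x,y)$ with values in $[-1,1]$, up to an adversarial error $\theta$ [9]. The *SQ complexity* of a learning problem is the least $M$ for which $M$ queries of tolerance $1/M$ suffice.

Constants in asymptotic notation may depend on the source, on $\Phi$ and on $|\Sigma|$. They never depend on $T$, $\epsilon$ or the tagger.

### 2.3 Two Conditions on the Features

We say that $S$ *splits* if some nonconstant affine function takes only the values 0 and 1 on $S$.

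We say that $S$ is *quadric* if there is a nonconstant affine map $\psi$ into a Euclidean space such that $|\psi|^2$ agrees on $S$ with an affine function. Equivalently, $S$ lies in the zero set of a convex polynomial of degree exactly two. A set that splits is quadric, since a function with values in $\{0,1\}$ equals its square.

**Theorem 1.** *Fix an ergodic source and bounded features with common support $S$.*

*(a) If $S$ does not split, probabilistic taggers with any number of states can be learned to accuracy $\epsilon\le1/2$ with $T^{O(\log(1/\epsilon))}$ samples and arithmetic operations. Their SQ complexity obeys the same bound. If $S$ is not quadric, the same holds for signed taggers.*

*(b) There is a constant $\epsilon_0>0$ with the following property. If $S$ splits, learning probabilistic taggers with $O(T)$ states to accuracy $\epsilon_0$ has SQ complexity $2^{\Omega(T)}$. If $S$ is quadric, learning signed taggers with $O(T)$ states to accuracy $\epsilon_0$ has SQ complexity $2^{\Omega(\sqrt T)}$.*

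*(c) For every $S$, every sufficiently small $\epsilon$, and all $T$ large enough in terms of $\epsilon$, learning probabilistic taggers with $O(T)$ states to accuracy $\epsilon$ has SQ complexity $T^{\Omega(\log(1/\epsilon))}$.*

The algorithm in (a) needs no knowledge of the source beyond bounds on the implicit constants. The lower bounds hold even if the source is known.

### 2.4 Some Examples

A connected set never splits. A set with nonempty interior is never quadric, because a quadratic identity on an open set holds everywhere. All three cases of the theorem therefore occur for familiar features. The table gives the SQ complexity for small fixed $\epsilon$ and large $T$.

| Support | Examples | Probabilistic | Signed |
|---|---|---|---|
| Splits | Discrete symbols; hard partitions | $2^{\Omega(T)}$ | $2^{\Omega(T)}$ |
| Quadric, does not split | $(\cos x,\sin x)$ or $(x,x^2)$ on an interval; spheres | $T^{\Theta(\log(1/\epsilon))}$ | $2^{\Omega(\sqrt T)}$ |
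| Not quadric | Support with nonempty interior | $T^{\Theta(\log(1/\epsilon))}$ | $T^{\Theta(\log(1/\epsilon))}$ |

Soft partitions can belong to either of the last two rows, as Section 6 shows.

## 3 Learning Without Rank Assumptions

We first bound the marginals in a norm that looks outside $S$. We then show that this bound implies polynomial approximation, and finally we describe the algorithm.

### 3.1 Duality and the Smoothed Norm

For a multi-affine $g$ and $s>0$, define

$$\|g\|_s^2=\mathbb E\big[g(v+\sqrt s\,Z)^2\big],$$

where $v$ is drawn from the source and $Z$ is an independent standard Gaussian vector in $\mathbb R^{kT}$.

We will use the following comparison. Suppose that $\xi$ and $\xi'$ each have independent blocks, with $\mathbb E\xi_t=\mathbb E\xi'_t$ and $\operatorname{Cov}\xi_t\preceq\operatorname{Cov}\xi'_t$ for all $t$. Then

$$\mathbb E\,g(\xi)^2\le\mathbb E\,g(\xi')^2 .\tag{1}$$

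This is immediate for an affine function of one block. The general case follows by replacing one block at a time.

**Lemma 1.** *Suppose that $S$ is not quadric and that $\mu$ has support $S$. Then some probability measure $\nu$ on $S$ has the same mean as $\mu$ and satisfies $\operatorname{Cov}\nu\succ\operatorname{Cov}\mu$.*

*Proof.* Let $\mathcal M$ be the convex set of pairs $(\int v\,d\nu,\int vv^\top d\nu)$, where $\nu$ ranges over probability measures on $S$. If the claim fails, $\mathcal M$ is disjoint from the convex set

$$\Big\{\Big(\int v\,d\mu,\ \int vv^\top d\mu+P\Big):P\succ0\Big\}.$$

Separation gives a nonzero pair $(b,G)$, with $G$ symmetric, such that $q(v)=b^\top v+v^\top Gv$ satisfies

$$q(v)\le\int q\,d\mu+\operatorname{tr}(GP)\qquad\text{for all }v\in S,\ P\succ0 .$$

Hence $G\succeq0$ and $q\le\int q\,d\mu$ on $S$. Since $q$ is continuous and $\mu$ has support $S$, the function $q$ is constant on $S$. If $G=0$, then $b=0$ because $S$ affinely spans $\mathbb R^k$. So $G\neq0$, and $\psi(v)=G^{1/2}v$ shows that $S$ is quadric. □

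**Lemma 2.** *Suppose that $S$ does not split and that $\mu$ has support $S$. There is $s>0$ with the following property. For any finite family of affine functions $e_j$ that are nonnegative on $S$ and sum to one, and any reals $a_j$, the function $\psi=\sum_ja_je_j$ satisfies*

$$\mu(\psi^2)+s|\nabla\psi|^2\le\sum_ja_j^2\,\mu(e_j).$$

*Proof.* Put

$$\mathcal V=\sum_ja_j^2\mu(e_j)-\mu(\psi^2)=\int\sum_je_j\,(a_j-\psi)^2\,d\mu .$$

Suppose the claim fails. By shifting and scaling the $a_j$, we obtain a sequence of families with $\psi(0)=0$, $|\nabla\psi|=1$ and $\mathcal V\to0$. Along a subsequence, $\psi$ converges to a nonconstant affine function $\psi_*$.

Let $F:\mathbb R\to\mathbb R$ be Lipschitz. By Jensen's inequality,

$$\Big\|\sum_jF(a_j)e_j-F\circ\psi\Big\|_{L^2(\mu)}^2\le\operatorname{Lip}(F)^2\,\mathcal V\to0 .$$

Affine functions form a closed subspace of $L^2(\mu)$. Thus $F\circ\psi_*$ agrees with an affine function almost everywhere, and by continuity everywhere on $S$. That subspace is finite-dimensional and $F$ is arbitrary, so $\psi_*(S)$ is finite. It has at least two points. Choosing $F$ equal to 1 at one of them and 0 at the others shows that $S$ splits. □

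**Proposition 1.** *Under either hypothesis of Theorem 1(a), there is $s\in(0,1]$ such that every marginal $g$ of every tagger in the corresponding class satisfies*

$$\mathbb E[g(v+\sqrt sZ)^2\mid h]\le1$$

*for every path $h$. In particular, $\|g\|_s\le1$.*

*Proof.* Condition on $h$ and write $\xi_t=v_t+\sqrt sZ_t$. These blocks are independent.

For signed taggers, Lemma 1 gives measures $\nu_i$ on $S$ with mean $\bar v_i$ and covariance at least $K_i+sI$, for some $s>0$. Apply (1) with $\xi_t'\sim\nu_{h_t}$ and use $|g|\le1$ on $S^T$.

For probabilistic taggers, take $s$ valid in Lemma 2 for every $\mu_i$. Let $\bar A=\sum_\sigma A(\cdot,\sigma)$. The identity $\bar A\mathbf 1=\mathbf 1$ extends from $S$ to $\mathbb R^k$, so

$$g_{t,\sigma}(\xi)=\alpha_1^\top \bar A(\xi_1)\cdots \bar A(\xi_{t-1})A(\xi_t,\sigma)\mathbf 1 .$$

Evaluate this product from right to left. At position $t'$, each new coordinate has the form $\sum_ja_je_j(\xi_{t'})$, where the $e_j$ are the entries of one row of all the matrices $A(\cdot,\sigma')$. Each $a_j$ is zero or a coordinate of the previous vector, and is independent of $\xi_{t'}$.

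For affine $\psi$ we have $\mathbb E\psi(\xi_{t'})^2=\mu_{h_{t'}}(\psi^2)+s|\nabla\psi|^2$. Lemma 2 therefore shows inductively that every coordinate has second moment at most one. Averaging with $\alpha_1$ preserves this bound. □

### 3.2 Polynomial Approximation

For dependent inputs there is no explicit orthogonal basis in which to truncate $g$. We use the heat-flow monotonicity of Klartag and Putterman [11], whose relevance to low-degree learning is reported in [4]. We prove the form that we need.

**Lemma 3.** *Let $X$ be a bounded random vector, $B$ an independent standard Brownian motion, and $Y_s=X+B_s$. Suppose that $\operatorname{Cov}(X\mid Y_s=y)\preceq\chi I$ for all $s>0$ and all $y$. Let $a>0$, and let $u$ be a polynomial orthogonal, under the law of $Y_a$, to all polynomials of degree less than $d$. Then*

$$\mathbb E\big[\mathbb E[u(Y_a)\mid Y_{2a}]^2\big]\le2^{-d\,e^{-\chi/a}}\ \mathbb E\,u(Y_a)^2 .$$

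*Proof.* Assume $u\ne0$. For $s\ge a$, let $p_s$ be the density of $Y_s$ and put

$$u_s(y)=\mathbb E[u(Y_a)\mid Y_s=y],\qquad N(s)=\int u_s^2p_s,\qquad \mathcal D(s)=\int|\nabla u_s|^2p_s .$$

Gaussian convolution is injective, so $N(s)>0$. Given $X$ and $Y_s$, the vector $Y_a$ is Gaussian, so $u_s(y)$ is the conditional mean of a polynomial in $(X,y)$. Since $X$ is bounded, $u_s$, $\log p_s$ and their derivatives grow at most polynomially in $y$, locally uniformly in $s$. Together with the Gaussian decay of $p_s$, this justifies the differentiations and integrations by parts below.

*Monotonicity.* Both $p_s$ and $u_sp_s$ solve the heat equation. With $\mathcal G=\frac12\Delta+\nabla\log p_s\cdot\nabla$, it follows that

$$\partial_su_s=\mathcal Gu_s,\qquad\frac d{ds}\int Fp_s=\int(\partial_sF-\mathcal GF)\,p_s .$$

Let

$$P_s=-\nabla^2\log p_s=\frac1sI-\frac1{s^2}\operatorname{Cov}(X\mid Y_s)\succeq\Big(\frac1s-\frac\chi{s^2}\Big)I .$$

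Taking $F=u_s^2$ and then $F=|\nabla u_s|^2$ gives

$$N'=-\mathcal D,\qquad \mathcal D'=-\int\big(\|\nabla^2u_s\|_F^2+2\,\nabla u_s^\top P_s\nabla u_s\big)p_s .$$

Let $\mathcal L=\Delta+\nabla\log p_s\cdot\nabla$, so that $\mathcal D=-\int u_s(\mathcal Lu_s)p_s$. The integrated Bochner identity and Cauchy–Schwarz give

$$\int\big(\|\nabla^2u_s\|_F^2+\nabla u_s^\top P_s\nabla u_s\big)p_s=\int(\mathcal Lu_s)^2p_s\ge\frac{\mathcal D^2}N .$$

Thus $\mathcal D'\le-\mathcal D^2/N-(1/s-\chi/s^2)\mathcal D$. Equivalently,

$$\omega(s)=s\,e^{\chi/s}\,\mathcal D(s)/N(s)$$

is nonincreasing.

*Behaviour at infinity.* We claim that $N(s)=O(s^{-d})$. Let $W=Y_a$, translated so that $\mathbb EW=0$, and let $W'$ be an independent copy. Put $\tau=s-a$, and let $\gamma_\tau$ be the density of $B_\tau$. Jensen's inequality gives $p_s\ge e^{-\mathbb E|W|^2/2\tau}\gamma_\tau$. Hence, for large $\tau$,

$$N(s)\le e^{\mathbb E|W|^2/2\tau}\int\frac{(u_sp_s)^2}{\gamma_\tau}=e^{\mathbb E|W|^2/2\tau}\ \mathbb E\big[u(W)u(W')e^{\langle W,W'\rangle/\tau}\big].$$

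In the Taylor expansion of the last exponential, the terms of order less than $d$ contribute zero by orthogonality. The remainder contributes $O(\tau^{-d})$ because $W$ has Gaussian tails. This proves the claim.

*Conclusion.* Fix $s_0>a$. For $s\ge s_0$ we have $-N'/N\le\omega(s_0)/s$, so $N(s)\ge N(s_0)(s/s_0)^{-\omega(s_0)}$. The claim forces $\omega(s_0)\ge d$. Therefore $-N'/N\ge de^{-\chi/a}/s$ for all $s>a$. Integrating from $a$ to $2a$ proves the lemma. □

The source itself need not satisfy the covariance hypothesis of Lemma 3. We arrange it by randomly replacing a small fraction of the inputs, which the smoothed norm allows.

**Theorem 2.** *Fix an ergodic source with $|v_t|\le1$, with no condition on supports, and fix $s\in(0,1]$. There are $c,C_0>0$ such that, for all $T,d\ge1$ and every multi-affine $g$, some polynomial $p$ of degree less than $d$ satisfies*

$$\mathbb E\,(g(v)-p(v))^2\le e^{-cd}\|g\|_s^2 .$$

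*The absolute values of the coefficients of $p$ sum to at most $(C_0T)^d\|g\|_s$.*

*Proof.* Normalize $\|g\|_s=1$. Put $\delta=s/48$ and $a=s/4$. Let $\bar\mu=\frac1r\sum_i\mu_i$, with mean $\bar v$. Independently for each $t$, let $v_t'$ equal $v_t$ with probability $1-\delta$ and a fresh sample from $\bar\mu$ otherwise. Define

$$X_t=\frac{v'_t-\delta\bar v}{1-\delta},$$

and define $Y$ from $X$ as in Lemma 3. Then $|X_t|\le3$, $\mathbb E[X_t\mid v]=v_t$, and

$$\mathbb E[|X_t-v_t|^2\mid v]\le16\delta^2+16\delta\le s/2 .$$

Given $h$, the blocks of $Y_{2a}$ are thus independent, with means $\bar v_{h_t}$ and covariances at most $K_{h_t}+sI$. By (1),

$$\mathbb E\,g(Y_{2a})^2\le1 .\tag{2}$$

*The covariance hypothesis.* Condition on the value of $Y$ at any positive time. The $X_t$ remain independent given $h$. The law of $h$ is reweighted by a product $\prod_tw_t(h_t)$, where $w_t(i)$ is the integral of a positive function against $(1-\delta)\mu_i+\delta\bar\mu$. This measure lies between $\delta\bar\mu$ and $r\bar\mu$, so we may rescale to have $w_t(i)\in[\delta/r,1]$.

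Choose $L$ such that $Q^L$ is entrywise positive, and put $\gamma=(\delta/r)^L\min_{i,j}Q^L(i,j)$. The conditioned path is a Markov chain. Its probability of moving from $i$ at time $t$ to $j$ at time $t+L$ is proportional to $W(i,j)\beta(j)$, where $\beta$ is a positive backward vector and

$$W=Q\operatorname{diag}(w_{t+1})\cdots Q\operatorname{diag}(w_{t+L})$$

has entries in $[\gamma,1]$. That probability is therefore at least $\gamma\beta(j)/\sum_{j'}\beta(j')$ for every $i$. By Doeblin's argument, $L$ steps contract total variation by a factor $1-\gamma$. Under the conditioned law,

$$\|\operatorname{Cov}(X_t,X_{t'})\|\le18(1-\gamma)^{\lfloor|t-t'|/L\rfloor}.$$

Summing over $t'$ shows that Lemma 3 applies with $\chi=36L/\gamma$, which does not depend on $T$.

*The approximation.* Let $q$ be the orthogonal projection of $g$ onto polynomials of degree less than $d$ under the law of $Y_a$, and let $u=g-q$. Multi-affinity gives $g(Y_a)=\mathbb E[g(Y_{2a})\mid Y_a]$. Using (2) and Lemma 3, with $c=e^{-\chi/a}\ln2$,

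$$\mathbb E\,u(Y_a)^2=\mathbb E[u(Y_a)g(Y_{2a})]\le\big(e^{-cd}\,\mathbb E\,u(Y_a)^2\big)^{1/2}.$$

Hence $\mathbb Eu(Y_a)^2\le e^{-cd}$. Set $p(v)=\mathbb E[q(Y_a)\mid v]$, a polynomial of degree less than $d$. Since $g(v)=\mathbb E[g(Y_a)\mid v]$, the error bound follows from Jensen's inequality.

*The coefficients.* Let $\tilde q(z)=\mathbb Eq(z+B_a)$. Because $\mathbb Eq(Y_a)^2\le1$, some $z$ with coordinates in $[-3,3]$ satisfies

$$1\ge\mathbb E\,q(z+B_a)^2=\sum_\kappa\frac{a^{|\kappa|}}{\kappa!}\big(\partial^\kappa\tilde q(z)\big)^2 .$$

The equality is Parseval's identity for the Hermite expansion, summed over multi-indices $\kappa$. So the Taylor coefficients of $\tilde q$ at $z$ are at most $a^{-d/2}$ in absolute value, and there are at most $(kT+1)^d$ of them.

Once the replacements are fixed, each coordinate of $X-z$ is an affine function of $v$ whose coefficients have absolute sum at most 6. Since $p(v)=\mathbb E[\tilde q(X)\mid v]$, the coefficients of $p$ have absolute sum at most $(6(kT+1)/\sqrt a)^d$. □

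### 3.3 The Algorithm

Let $b(x)\in[-1,1]^D$ be the vector of monomials of degree less than $d$ in the features of $x$, so that $D\le(kT+1)^d$. The observable statistics are

$$C=\mathbb E[b\,b^\top],\qquad H^{t,\sigma}=\mathbb E\big[b\,\mathbf 1\{y_t=\sigma\}\big].$$

As in [15], the matrix to be inverted depends only on the inputs, and each remaining statistic involves one tag. Given estimates with $\hat C$ symmetric, and a parameter $\kappa>0$, the algorithm returns

$$\hat w^{t,\sigma}=(\hat C+\kappa I)^{-1}\hat H^{t,\sigma},\qquad\hat y_t(x)=\arg\max_\sigma\ \langle\hat w^{t,\sigma},b(x)\rangle .$$

The following lemma holds for any vector $b$ of functions with values in $[-1,1]$.

**Lemma 4.** *Let $g(x)=\mathbb P[y_t=\sigma\mid x]$. Suppose that $\mathbb E(g-\langle w_*,b\rangle)^2\le\zeta$ for some $w_*$ with $|w_*|\le\Lambda$, where $\Lambda\ge1$. Take $\kappa=\zeta/\Lambda^2$, and suppose that all entries of $C$ and $H^{t,\sigma}$ are estimated within $\theta=\kappa/2D$. Then $\mathbb E(g-\langle\hat w^{t,\sigma},b\rangle)^2\le4\zeta$.*

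*Proof.* Write $\mathcal R(w)=\mathbb E(g-\langle w,b\rangle)^2=\mathbb Eg^2-2w^\top H^{t,\sigma}+w^\top Cw$. Define $\hat{\mathcal R}$ by substituting the estimates. Then

$$|\hat{\mathcal R}(w)-\mathcal R(w)|\le\kappa|w|+\tfrac\kappa2|w|^2\le\kappa|w|^2+\tfrac\kappa2 .$$

Since $\hat C+\kappa I\succ0$, the vector $\hat w^{t,\sigma}$ minimizes $\hat{\mathcal R}(w)+\kappa|w|^2$. Hence $\mathcal R(\hat w^{t,\sigma})\le\mathcal R(w_*)+2\kappa\Lambda^2+\kappa\le4\zeta$. □

*Proof of Theorem 1(a).* Put $\zeta=\epsilon^2/(16|\Sigma|)$. By Proposition 1 and Theorem 2, Lemma 4 applies to every marginal with $d=\lceil c^{-1}\ln(1/\zeta)\rceil$ and $\Lambda=T^{O(d)}$. The excess risk at position $t$ is at most

$$2\,\mathbb E\max_\sigma|g_{t,\sigma}-\langle\hat w^{t,\sigma},b\rangle|\le4\sqrt{\zeta|\Sigma|}=\epsilon .$$

The algorithm makes $T^{O(d)}$ statistical queries of tolerance $T^{-O(d)}$. By Hoeffding's inequality, $T^{O(d)}$ samples suffice to answer them. □

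### 3.4 Tags That Depend on the Hidden Path

In a generative tagging model, the tags also depend on the states that emit the inputs. We can allow any such dependence if the basis $b$ is computed from the source.

**Theorem 3.** *Assume either hypothesis of Theorem 1(a). Assume also that $\chi^2(\mu_i\|\mu_j)<\infty$ for all $i,j$, and that the learner knows the chain and can evaluate the emission likelihood ratios. Assign to each path $h\in\{1,\dots,r\}^T$ an arbitrary tagger $A_h$ of the corresponding class, and draw $y$ from $f_{A_h}(v,\cdot)$. Then accuracy $\epsilon\le1/2$ can be reached from pairs $(x,y)$ with $T^{O(\log(1/\epsilon))}$ samples and operations.*

The divergence condition holds for Gaussian emissions with a common nondegenerate covariance.

*Proof.* Fix $t$ and $\sigma$. Let $F(h,v)$ be the marginal of $A_h$, so the target is $g(x)=\mathbb E[F\mid x]$. Define

$$\Psi_{t'}=e_{h_{t'}}\otimes(1,v_{t'})/\sqrt2,$$

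where $e_i$ is a standard basis vector. The $\Psi_{t'}$ are the feature vectors of an ergodic source. Let $b(x)$ list the conditional expectations, given $x$, of the monomials in $\Psi$ of degree less than $d$. Each is computed by a forward recursion.

*Step 1.* Take $s$ from Proposition 1 and put

$$\varphi^i(v)=\big(1,(K_i+sI)^{-1/2}(v-\bar v_i)\big),\qquad\varphi^h(v)=\bigotimes_{t'}\varphi^{h_{t'}}(v_{t'}).$$

Given $h$, the coordinates of $\varphi^h(v+\sqrt sZ)$ are orthonormal. Proposition 1 therefore gives $F=\langle\hat F(h),\varphi^h(v)\rangle$ with $|\hat F(h)|\le1$.

For a bounded function $u(x)$, let $\hat u(h)=\int u\,\varphi^h\,d\bigotimes_{t'}\mu_{h_{t'}}$ and $U=\langle\hat u(h),\varphi^h(v)\rangle$. By Cauchy–Schwarz,

$$\mathbb E[ug]^2=\big(\mathbb E\langle\hat u(h),\hat F(h)\rangle\big)^2\le\mathbb E|\hat u(h)|^2=\mathbb E[uU].\tag{3}$$

*Step 2.* We show that $U$ has bounded smoothed norm as a function of $\Psi$. For a function $a$ of one input, define

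$$(Ja)(i,v)=\langle\mu_i(a\varphi^i),\varphi^i(v)\rangle .$$

This is an affine function of $e_i\otimes(1,v)/\sqrt2$. Extend it to the ambient space so that it is constant in directions orthogonal to the affine hull of these vectors. Then $J$ is linear, it fixes constants, and $U=J^{\otimes T}u$ is multi-affine in $\Psi$.

In state $i$, the function $Ja$ has mean $\mu_i(a)$. Write $z=\operatorname{Cov}_{\mu_i}(v,a)$. Since $0\prec K_i\preceq I$, the variance of $Ja$ is

$$z^\top(K_i+sI)^{-1}K_i(K_i+sI)^{-1}z\le\frac{z^\top K_i^{-1}z}{(1+s)^2}\le\frac{\operatorname{Var}_{\mu_i}a}{(1+s)^2}.$$

Moreover $|\nabla Ja|^2=O(\operatorname{Var}_{\mu_i}a)$. To see this, subtract the constant $\mu_i(a)$ from $a$, note that every $\varphi^j$ is bounded on $S$, and use $\mu_j(|a|)^2\le(1+\chi^2(\mu_j\|\mu_i))\,\mu_i(a^2)$.

Consequently there is $s'\in(0,1]$ such that, for every $i$, the map $J$ is a contraction from $L^2(\mu_i)$ to $L^2$ of the law of $\Psi_{t'}+\sqrt{s'}Z_{t'}$ in state $i$. Tensor products of Hilbert space contractions are contractions. Averaging over $h$ gives $\|U\|_{s'}^2\le\mathbb Eu^2$.

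*Step 3.* Apply Theorem 2 to $U$. If $\mathbb Eu^2\le1$, then (3) yields

$$\mathbb E[ug]^2\le e^{-cd/2}+(C_0T)^d\,|\mathbb E[ub]| .\tag{4}$$

Let $\Lambda=e^{cd/2}(C_0T)^d$, with $C_0\geq1$. Let $w$ minimize $\mathbb E(g-\langle w,b\rangle)^2+|w|^2/\Lambda^2$, and take $u=g-\langle w,b\rangle$. Comparison with the zero vector gives $\mathbb Eu^2\le1$ and $|w|\le\Lambda$. Optimality gives $\mathbb E[ub]=w/\Lambda^2$, and hence $\mathbb E[ug]\ge\mathbb Eu^2$.

By (4), $(\mathbb Eu^2)^2\le2e^{-cd/2}$. Lemma 4 now applies with $d=O(\log(1/\epsilon))$, and we conclude as in Theorem 1(a). □

## 4 Lower Bounds

### 4.1 From Matrix Products to Hard Taggers

Let $n=\lfloor T/2\rfloor$, and call two of the tags $+1$ and $-1$. For $g:S^n\to[-1,1]$, consider the following law of the tags. The first $n$ tags equal $+1$. All remaining tags equal a single random sign with conditional mean $g(v_1,\dots,v_n)$.

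Suppose that $g=\alpha^\top B_1(v_1)\cdots B_n(v_n)\beta$, with affine matrices $B_t$ of constant size. Then a signed tagger with $O(T)$ states computes this law, using layers $0,\dots,n$ and two sinks.

- It starts with the vector $(1,\alpha)$ in layer 0 and enters layer $t$ through the matrix $1\oplus B_t$, emitting $+1$.
- From layer $n$ it moves to sink $\sigma$ with weight vector $(1,\sigma\beta)/2$, emitting $\sigma$. Sink $\sigma$ then repeats $\sigma$.
- Its final weights are 1 on the sinks and on the first state of each layer, and 0 elsewhere.

If $g=\prod_{t\in I}\psi(v_t)$ for a scalar affine $\psi$ with $|\psi|\le1$ on $S$, a probabilistic tagger with $O(T)$ states suffices. It stores the position and a sign, and flips the sign with probability $(1-\psi(v_t))/2$ at each $t\in I$.

The next lemma is the usual SQ dimension argument [3, 17], applied to tagging.

**Lemma 5.** *Let $\mathcal F$ be a finite family of functions $S^n\to[-1,1]$ with $\mathbb Eg^2\ge\rho$, and with $|\mathbb E[gg']|\le\gamma$ for distinct members. Put $M=\min\{(|\mathcal F|/12)^{1/3},(2\gamma)^{-1/2}\}$. If $M>2/\rho$, learning the associated tag laws to accuracy $\rho/8$ has SQ complexity greater than $M$.*

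*Proof.* Put $\theta=1/M$. Say that a function $\varphi(x)$ with $|\varphi|\le1$ *exposes* $g$ if $|\mathbb E[g\varphi]|>\theta$. If $\varphi$ exposes $N$ members, apply Cauchy–Schwarz to their sum with suitable signs. This gives $N^2\theta^2\le N+N^2\gamma$, so $N\le2M^2$.

Fix the learner's random bits, and answer its queries as though the random sign were uniform and independent of $x$. For a query $q$, the true expectation differs from this answer by $\mathbb E[g\varphi]$. Here $\varphi=(q(x,y^+)-q(x,y^-))/2$, and $y^\pm$ are the two possible tag sequences. The returned rule gives one further function $\varphi$: the average of its last $T-n$ predictions, counting tags other than $\pm1$ as zero.

These functions expose at most $2M^2(M+1)\le|\mathcal F|/3$ members. For every other $g$, all answers are valid and the excess risk is at least

$$\tfrac14(\mathbb E|g|-\theta)\ge\tfrac14(\rho-\theta)>\rho/8 .$$

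Averaging over the random bits shows that the learner fails on some $g$ with probability at least $2/3$. □

### 4.2 Rotations from a Quadric

We represent vectors by Clifford matrices, as in [18]. For any $j$ there are real anticommuting skew-symmetric matrices $\Gamma_1,\dots,\Gamma_j$ of size $D_0=2^j$ with $\Gamma_l^2=-I$. They are given by left multiplication by the generators of the Clifford algebra. With $\Gamma(z)=\sum_lz_l\Gamma_l$, we have

$$(aI+\Gamma(z))^\top(aI+\Gamma(z))=(a^2+|z|^2)I .\tag{5}$$

Given an affine map $\psi$ into $\mathbb R^j$, an affine function $\ell$ and $\eta>0$, define the affine matrix

$$R(v)=\Big(1-\frac{\eta^2}2\ell(v)\Big)I+\eta\,\Gamma(\psi(v)).$$

By (5),

$$R^\top R=\Big(1-\eta^2(\ell-|\psi|^2)+\frac{\eta^4}4\ell^2\Big)I .\tag{6}$$

On a quadric we can cancel the term of order $\eta^2$. A product of $\eta^{-4}$ factors then stays bounded, while it decorrelates after about $\eta^{-2}$ factors.

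*Proof of Theorem 1(b).* By the Gilbert–Varshamov bound, there are $2^{\Omega(n)}$ subsets $I\subseteq\{1,\dots,n\}$ whose pairwise symmetric differences have size at least $n/4$.

Suppose that $S$ splits. Take a nonconstant affine $\psi$ with values $\pm1$ on $S$, and let $g_I=\prod_{t\in I}\psi(v_t)$. Each $\mu_i$ has support $S$, so $\beta=\max_i|\mu_i(\psi)|<1$. We have $g_I^2=1$, and conditioning on $h$ gives $|\mathbb E[g_Ig_{I'}]|\le\beta^{n/4}$ for $I\neq I'$. Lemma 5 gives the bound $2^{\Omega(T)}$.

Now suppose that $S$ is quadric. Scale $\psi$ so that $\ell=|\psi|^2\le1$ on $S$, and take $\eta=n^{-1/4}$. Let $W_I=\prod_{t\in I}R(v_t)$, in increasing order of $t$. By (6), $W_I$ is an orthogonal matrix times a scalar in $[1,e^{1/8}]$. Some entry of its first row therefore has second moment at least $1/D_0$. Let $g_I$ be half of that entry. Then $|g_I|\le1$ and $\mathbb Eg_I^2\ge1/(4D_0)$.

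Put $\beta=\min_i(\mu_i(|\psi|^2)-|\mu_i(\psi)|^2)$. This is positive because $\psi$ is nonconstant on $S$. By (5),

$$\|\mu_i(R)\|^2=\big(1-\tfrac{\eta^2}2\mu_i(\ell)\big)^2+\eta^2|\mu_i(\psi)|^2\le1-\eta^2\beta+\eta^4/4 .$$

Given $h$, the mean of $W_I\otimes W_{I'}$ is a product of one matrix per position. A position in $I\cap I'$ contributes norm at most $1+\eta^4/4$. A position in $I\triangle I'$ contributes norm $\|\mu_{h_t}(R)\|$, and the other positions contribute the identity. Thus, for $I\ne I'$,

$$|\mathbb E[g_Ig_{I'}]|\le\tfrac14\exp\Big(\frac{n\eta^4}4-\frac{\eta^2\beta}2|I\triangle I'|\Big)\le e^{-\beta\sqrt n/8}.$$

Lemma 5 gives the bound $2^{\Omega(\sqrt T)}$ at accuracy $1/(32D_0)$. □

*Proof of Theorem 1(c).* Choose a nonconstant affine $\psi$ with $|\psi|\le1$ on $S$ and mean zero under the stationary input law. Put

$$\beta=\min\{\tfrac12,\min_i\mu_i(\psi^2)\}>0,\qquad d=\Big\lfloor\frac{\log(1/(8\epsilon))}{\log(1/\beta)}\Big\rfloor .$$

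Let $I$ range over the $d$-element sets of multiples of $\lceil\sqrt n\rceil$ in $\{1,\dots,n\}$, and let $g_I=\prod_{t\in I}\psi(v_t)$. For large $T$ there are at least $T^{d/3}$ such sets. Conditioning on $h$ gives $\mathbb Eg_I^2\ge\beta^d\ge8\epsilon$.

The chain mixes geometrically, so the inputs at these positions are within total variation $e^{-\Omega(\sqrt n)}$ of independent stationary inputs. Under that product law, distinct $g_I$ are orthogonal. Lemma 5 therefore applies with $\gamma=e^{-\Omega(\sqrt n)}$ and gives the bound $T^{\Omega(d)}$. □

### 4.3 The Exact Rate for Independent Inputs

The constant $c$ in Theorem 2 can be very small. For independent inputs, the same duality gives the optimal rate. Let $\mu$ be the feature law and $K$ its covariance, and define

$$\lambda=\min\{\lambda':K\preceq\lambda'\operatorname{Cov}\nu\text{ for some probability measure }\nu\text{ on }S\text{ with the mean of }\mu\}.$$

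The minimum exists by compactness and lies in $(0,1]$.

**Theorem 4.** *Suppose that the inputs are independent and identically distributed. Let $\mathcal E(d)$ be the supremum of $\inf_{\deg p<d}\mathbb E(g-p)^2$ over all lengths and all marginals $g$ of signed taggers. There is $c_k>0$, depending only on $k$, such that for all $d\ge1$,*

$$c_k\,\lambda^d/\sqrt d\le\mathcal E(d)\le\lambda^d .$$

*Proof.* Center the features. Write $g=\sum_Ig_I$, where $g_I$ is multilinear in $(v_t)_{t\in I}$. Let $\nu$ attain $\lambda$. The terms $g_I$ are orthogonal under both $\mu^{\otimes T}$ and $\nu^{\otimes T}$, and $\mathbb E_\mu g_I^2\le\lambda^{|I|}\mathbb E_\nu g_I^2$. Since $\mathbb E_\nu g^2\le1$, dropping the terms with $|I|\ge d$ proves the upper bound.

For the lower bound, minimality of $\lambda$ makes the set $\mathcal M$ of Lemma 1 disjoint from $\{(0,K/\lambda+P):P\succ0\}$. Separation gives a nonzero pair $(b,G)$ with $G\succeq0$ and

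$$b^\top v+v^\top Gv\le\operatorname{tr}(GK)/\lambda\qquad\text{on }S .$$

If $G=0$, then $b^\top v$ is nonpositive with mean zero, which forces $b=0$. So we may normalize $\operatorname{tr}(GK)=1$. Put $\psi=G^{1/2}v$ and $\ell=1/\lambda-b^\top v$. Then $|\psi|^2\le\ell$ on $S$, $\mathbb E\psi=0$, $\mathbb E|\psi|^2=1$ and $\mathbb E\ell=1/\lambda$.

Take $\eta^2=\lambda d/n$ and $W=R(v_1)\cdots R(v_n)$, so that $D_0=2^k$. By (6), $\|W\|\le2$ for large $n$. We have $\mathbb ER=(1-\frac d{2n})I$. By (5), $(R-\mathbb ER)^\top(R-\mathbb ER)$ is a scalar matrix whose mean is at least $\eta^2I$. The degree-$d$ part of $W$ therefore has mean squared Frobenius norm at least

$$D_0\binom nd\eta^{2d}\Big(1-\frac d{2n}\Big)^{2(n-d)}\ \xrightarrow[n\to\infty]{}\ D_0\frac{(\lambda d)^de^{-d}}{d!}\ge\frac{D_0\lambda^d}{e\sqrt d}.$$

Some entry $W_{ij}$ carries at least a fraction $D_0^{-2}$ of this. Its degree-$d$ part is orthogonal to its other parts. It is also orthogonal to every monomial of degree less than $d$, since such a monomial involves fewer than $d$ positions. By Section 4.1, $\frac12+\frac14W_{ij}$ is a marginal of a signed tagger. □

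The upper bound uses only that $|g|\le1$ on the support of $\nu^{\otimes T}$. In the mixture model of [15], the mixture weights form a probability vector $\Phi(x)$, and the tagger is valid on the whole simplex. We may then take $\nu$ to be the law of a vertex drawn from $\Phi(x)$. This gives the upper bound with $\lambda$ replaced by the second eigenvalue of $\operatorname{diag}(\mathbb E\Phi)^{-1}\mathbb E[\Phi\Phi^\top]$, a quantity that depends only on unlabeled inputs.

## 5 Related Work

Spectral algorithms exist for hidden Markov models [7], discrete taggers [2], continuous observations [16], continuous taggers [15] and linear second-order recurrent networks [14]. They recover a model under a rank condition on observable statistics. Our goal is the weaker one of near-optimal tagging, which allows us to dispense with that condition. Cheng [6] avoids worst-case hardness in another way, by taking the automaton to be random. Here the automaton is arbitrary.

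The closest result is that of Chen et al. [5], which builds on [8] and on the low-degree algorithm [13]. For product input distributions, they learn bounded multilinear functions whose scalar inputs stay away from the endpoints of their interval. They also predict quantum channels on non-classical product states. Both algorithms take time $n^{O(\log(1/\epsilon))}$. Their Lemma 3.4 is the one-dimensional case of the upper bound in Theorem 4, and they ask about dependent inputs. We treat all bounded finite-dimensional feature maps and hidden Markov inputs with common support, and we identify the obstruction for each class of taggers.

Aubrun and Müller-Hermes [1] show that the 2-summing norm governs the growth of tensor powers from injective to Hilbertian norms. Theorem 4 is an affine counterpart of that formula. Their lower bound uses random tensors. Ours uses automata with $O(T)$ states and covers paraboloids as well as ellipsoids.

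Chandrasekaran et al. [4] obtain low-degree approximation for high-temperature distributions on the Boolean cube, by showing that functions orthogonal to low-degree polynomials decay under localization. Lemma 3 follows that principle and the computation of [11], and we claim no novelty for the method. The new step is that, outside the two obstructions, validity of a tagger already supplies the required stability under noise.

## 6 Feature Functions

We now apply Theorem 1 to the Euclidean soft partitions of [15], normalized to sum to one. For distinct centroids $c_0,\dots,c_k$ and a width $\tau>0$, let

$$\phi_l(x)=\frac{e^{-|x-c_l|^2/\tau}}{\sum_je^{-|x-c_j|^2/\tau}}.$$

**Corollary 1.** *Suppose that the source is ergodic and that the support of every emission law is the whole Euclidean input space.*

*(i) For all centroids and all $\tau$, the set $S$ does not split.*

*(ii) If the sums $c_i+c_j$ with $i\le j$ are distinct, then $S$ is not quadric for any $\tau$.*

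*(iii) Let the input space be $\mathbb R$, with $c_l=l$ and $k\ge2$. Then $S$ is quadric exactly when $z(u)=\sum_{l=0}^ke^{-l^2/\tau}u^l$ has a non-real or repeated root. This fails for $\tau<1/\ln2$ and holds for $\tau\ge2/\ln2$. For $k=2$ it holds exactly when $\tau\ge1/\ln2$.*

*Proof.* (i) The set $S$ is the closure of a continuous image of a connected space.

(ii) Up to a common factor and nonzero constants, the products $\phi_i\phi_j$ with $i\le j$ are distinct exponentials. They are therefore linearly independent. Since $\mathbf 1^\top\phi=1$, affine functions of $\phi$ are linear, and a quadric identity can be written as $|L\phi|^2=(b^\top\phi)(\mathbf 1^\top\phi)$. By independence, it holds as an identity of quadratic forms. So $L$ vanishes on $\mathbf 1^\perp$, and $L\phi$ is constant.

(iii) With $u=e^{2x/\tau}$, the affine functions of the features are the ratios $P(u)/z(u)$ with $\deg P\le k$. A sum $\sum_j(P_j/z)^2$ has this form exactly when $z$ divides $\sum_jP_j^2$.

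If $z$ has $k$ distinct real roots, each $P_j$ must vanish at all of them, so $P_j/z$ is constant. Otherwise $z=((u-\alpha)^2+\beta^2)z_0$ for some real $\alpha,\beta$ and a real polynomial $z_0$. Then $P_1=(u-\alpha)z_0$ and $P_2=\beta z_0$ give a quadric identity.

Finally, put $q=e^{-1/\tau}$. A polynomial with positive coefficients satisfying $a_l^2>4a_{l-1}a_{l+1}$ has distinct real roots [12], and for $z$ this condition reads $q<1/2$. If all roots of $z$ are real, the sum of their squared reciprocals, $q^2-2q^4$, is positive, so $\tau<2/\ln2$. For $k=2$ the discriminant is $q^2-4q^4$. □

For these sources, softening a hard partition always makes probabilistic taggers learnable. With generic centroids it does the same for signed taggers. With equally spaced centroids on a line, signed taggers are learnable at small positive widths and become SQ-hard again at large widths.

## 7 Conclusions

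For ergodic hidden Markov inputs with a common bounded feature support, the SQ complexity of learning taggers is governed by two properties of that support. Probabilistic taggers are tractable exactly when it does not split. Signed taggers are tractable exactly when it lies on no convex quadric. In the tractable cases, one regularized matrix inversion suffices, whatever the number of states.

The algorithm learns the marginals needed for tagging and does not recover the law of the whole tag sequence. Its constants for dependent inputs are large and have not been optimized. It remains open to obtain practical constants, to classify sources whose states have different supports, and to prove hardness for all quadric supports from a cryptographic assumption.

## References

1. Aubrun, G., Müller-Hermes, A.: Limit formulas for norms of tensor power operators. arXiv:2410.23063 (2024)
2. Balle, B., Quattoni, A., Carreras, X.: A spectral learning algorithm for finite state transducers. In: ECML-PKDD (2011)
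3. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S.: Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In: STOC (1994)
4. Chandrasekaran, G., Gaitonde, J., Moitra, A., Vasilyan, A.: Low-degree learning from localization schemes. arXiv:2604.06109 (2026)
5. Chen, S., de Dios Pont, J., Hsieh, J.-T., Huang, H.-Y., Lange, J., Li, J.: Predicting quantum channels over general product distributions. arXiv:2409.03684 (2024)
6. Cheng, Y.: Polynomial-time learning of random automata from one label per word. arXiv:2611.32959 (2026)
7. Hsu, D., Kakade, S.M., Zhang, T.: A spectral algorithm for learning hidden Markov models. In: COLT (2009)
8. Huang, H.-Y., Chen, S., Preskill, J.: Learning to predict arbitrary quantum processes. PRX Quantum 4 (2023)
9. Kearns, M.: Efficient noise-tolerant learning from statistical queries. J. ACM 45(6) (1998)
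10. Kearns, M., Valiant, L.: Cryptographic limitations on learning Boolean formulae and finite automata. J. ACM 41(1) (1994)
11. Klartag, B., Putterman, E.: Spectral monotonicity under Gaussian convolution. Ann. Fac. Sci. Toulouse Math. 32(5) (2023)
12. Kurtz, D.C.: A sufficient condition for all the roots of a polynomial to be real. Amer. Math. Monthly 99(3) (1992)
13. Linial, N., Mansour, Y., Nisan, N.: Constant depth circuits, Fourier transform, and learnability. J. ACM 40(3) (1993)
14. Rabusseau, G., Li, T., Precup, D.: Connecting weighted automata and recurrent neural networks through spectral learning. In: AISTATS (2019)
15. Recasens, A., Quattoni, A.: Spectral learning of sequence taggers over continuous sequences. In: ECML-PKDD (2013)
16. Song, L., Boots, B., Siddiqi, S.M., Gordon, G.J., Smola, A.J.: Hilbert space embeddings of hidden Markov models. In: ICML (2010)
17. Szörényi, B.: Characterizing statistical query learning: simplified notions and proofs. In: ALT (2009)
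18. Tsirelson, B.S.: Quantum analogues of the Bell inequalities. The case of two spatially separated domains. J. Soviet Math. 36 (1987)
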